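# Adaptive Stochastic Quantization in Place: An Inverse-Ackermann Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Stochastic Quantization (ASQ) selects the $s$ quantization values that minimize the error of unbiased rounding for a given vector. Known optimal algorithms keep the vector in full precision until these values are chosen. We study ASQ *in place*: $d$ entries arrive one at a time, each is stored only in quantized form, and whenever the codebook changes, the stored values are rounded again.

We show that matching the offline optimum in place costs $\Theta(\log\alpha(d))$ extra bits per entry, where $\alpha$ is the inverse Ackermann function. Our algorithm uses $O(s\,\alpha(d)^3)$ quantization values and as many words of state. On every prefix of every input, its error is at most the optimal error with $s$ values. Given an attainable error target, $O(s\,\alpha(d))$ values suffice. Conversely, every scheme with a constant approximation ratio needs $\Omega(s\,\alpha(d/s))$ values, even if it is randomized, knows the target, and has unlimited working memory.

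## 1 Introduction

Stochastic quantization rounds each entry of a vector to one of the two surrounding quantization values, or *levels*, so that its expectation is preserved. The errors are unbiased and independent, so they cancel in averages and inner products. This makes the method useful for compressing gradients, datasets, and key-value (KV) caches. ASQ [1, 2] chooses the levels for the specific input, which can lower the error by orders of magnitude.

A central aim of this line of work is to quantize on the fly. Ben Basat, Ben-Itzhak, Mitzenmacher, and Vargaftik [1] addressed the running time: their QUIVER algorithm finds optimal levels for a sorted vector in $O(s\cdot d)$ time. A second obstacle remains. The levels depend on the whole input, so no entry can be compressed until the last one has arrived.

One can instead quantize immediately and revise the codebook later. However, rounding is irreversible. Suppose that a small entry $x$ is rounded to $\{0,y\}$, with variance about $xy$. If $y$ is later replaced by a much larger $y'$, the variance becomes about $xy'$. This holds even if a level has meanwhile been placed at $x$ itself. Early decisions can therefore leave behind levels that the input does not need but that are too expensive to remove.

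In this paper, we show that such levels are unavoidable, and that their number is governed by the inverse Ackermann function. Let $\mathrm{opt}_s$ be the optimal offline error with $s$ levels.

- **Known target (Theorem 4.3).** Given $D\ge\mathrm{opt}_s$, our algorithm FLETCH attains error at most $D$ in place with $O(s\,\alpha(d))$ levels.
- **No target (Theorem 5.5).** Anytime FLETCH has error at most $\mathrm{opt}_s$ of the current prefix, at all times, with $O(s\,\alpha(d)^3)$ levels.
- **Lower bound (Theorem 6.1).** For $s\ge3$ and any constant approximation ratio, $\Omega(s\,\alpha(d/s))$ levels are necessary in both settings.

Thus, for $3\le s\le\sqrt d$, the price of working in place is $\log_2\alpha(d)\pm O(1)$ bits per entry with a target, and $\Theta(\log\alpha(d))$ bits without one. Both algorithms choose their codebooks deterministically. Their bounds do not depend on the order, dynamic range, or precision of the entries.

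## 2 Background

### 2.1 Motivation

**The benefits of working in place.** A growing KV cache or dataset is quantized because it is too large to store in full precision. One can buffer raw entries and solve ASQ separately for each block, but the number of codebooks then grows with the input. An in-place scheme needs one codebook and no buffer.

**The benefits of a multiplicative guarantee.** A fixed grid also works in place. Its error, however, is determined by the range of the input and can exceed $\mathrm{opt}_s$ by an arbitrary factor. Our guarantees retain the full benefit of adaptivity on every input.

### 2.2 Preliminaries

Stochastically rounding $x\in[l,r]$ to $\{l,r\}$ has variance $(x-l)(r-x)$. For the entries $X$ seen so far, let
$$C[l,r]=\sum_{x\in X\cap(l,r)}(x-l)(r-x),\qquad \sigma[l,r]=\frac{C[l,r]}{r-l}.$$
The function $C$ is continuous, and it is superadditive over adjacent intervals. Both $C$ and $\sigma$ are monotone under inclusion. For $\sigma$, this holds because each term equals $\big(\frac1{x-l}+\frac1{r-x}\big)^{-1}$.

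The error of a codebook that spans $X$ is the sum of $C$ over consecutive levels. Its minimum over codebooks of size at most $s$ is $\mathrm{opt}_s$, which can only grow as entries arrive.

**Definition 2.1.** An *in-place scheme with $m$ levels* chooses a codebook $Q_t$ of size at most $m$ after seeing $x_1,\dots,x_t$. The new entry and all stored values are then independently and stochastically rounded to their neighbors in $Q_t$, which must span them. The codebooks may be randomized, but do not depend on the rounding outcomes. The *error* at time $t$ is $\sum_{i\le t}\mathbb E(\widehat x_i-x_i)^2$.

Given the codebooks, the stored values are unbiased and independent at all times. We assume a known upper bound $d$ on the number of entries, and a known interval $I$ that contains them in its interior. The length of $I$ enters none of our bounds. Our codebooks always include its endpoints.

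Let $A_0(x)=x+1$, and let $A_k(x)$ be the result of applying $A_{k-1}$ to $x$ a total of $x+1$ times. Define
$$\alpha(d)=\min\{k\ge1: A_k(k)\ge d\}.$$
We abbreviate $\alpha=\alpha(d)$. Note that $\alpha\le3$ for $d\le2^{2^{70}}$.

### 2.3 Existing methods

ZipML [2] solves ASQ by dynamic programming, and QUIVER [1] accelerates it using the quadrangle inequality. Recent work gives faster exact and $(1+\varepsilon)$-approximate solvers [3, 4] and handles entropy constraints [5]. All of these round the original entries after the codebook is fixed. We are not aware of a previous multiplicative guarantee for in-place ASQ.

The closest model is incremental clustering [6], in which clusters may be merged but never split. There, Fotakis [7] obtains a constant ratio for $k$-median with $O(k)$ centers. Our lower bound shows that the analogous statement is false for unbiased quantization. Streaming coresets (e.g., [8]) summarize a cost function, but do not maintain an estimate of each entry.

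We use several known ideas. Raising a threshold in phases comes from [6]. Splitting a window once it contains two disjoint witnesses comes from streaming interval selection [9, 10]. The potential in Section 3 is that of Chacon and Walsh [11], and Lemma 3.1 is a standard property of stochastic rounding (cf. [12]). The tree in Section 4.1 adapts the Ackermann decompositions used for range queries [13, 14]. Our hard input repeatedly zooms into a gap, as do lower bounds for quantile summaries [15].

## 3 Accounting Using the Leak Function

We describe our algorithms by assigning to each entry $x$ a *particle* $Y_x$, initially at $x$. A *move* stochastically rounds a particle to two surrounding points, which need not be adjacent levels. The *mass* at a point is the expected number of particles there. Particles serve only for bookkeeping, as the following lemma shows.

**Lemma 3.1.** If every particle lies in $Q_t$ at the end of each step $t$, then the in-place error is at most $\sum_x\mathrm{Var}[Y_x]$.

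*Proof.* Fix an entry. We show by induction that $\mathbb E\psi(\widehat x_t)\le\mathbb E\psi(Y_t)$ for all convex $\psi$. Let $\psi_t$ be the piecewise linear interpolant of $\psi$ on $Q_t$, which is also convex. Since $Y$ is a martingale,
$$\mathbb E\psi(\widehat x_t)=\mathbb E\psi_t(\widehat x_{t-1})\le\mathbb E\psi_t(Y_{t-1})\le\mathbb E\psi_t(Y_t)=\mathbb E\psi(Y_t).\qquad\square$$

The *leak* across a point $z$ is
$$h(z)=\sum_x\big(\mathbb E(Y_x-z)_+-(x-z)_+\big).$$
Moving unit mass from $y$ to $\{l,r\}$ adds to $h$ a tent on $(l,r)$ of height $(y-l)(r-y)/(r-l)$. Hence $h$ is nonnegative and nondecreasing in time, and the total variance is $2\int h$. To *clear* $[l,r]$ is to move all particles inside it to $\{l,r\}$.

**Lemma 3.2.** For every interval $[l,r]$:

(a) $h\le\max\{h(l),h(r)\}+\sigma[l,r]$ on $[l,r]$.

(b) Clearing $[l,r]$ adds variance at most $C[l,r]+(r-l)(h(l)+h(r))$.

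(c) If $(l,r)$ has no mass, then $(r-l)\max_{[l,r]}h\le2\int_l^rh$.

Moreover, (d) $\mathrm{opt}_{2s}\le\mathrm{opt}_s/2$.

*Proof.* Write $h=\widehat f-f$, where $f(z)=\sum_x(x-z)_+$ and $\widehat f(z)=\sum_x\mathbb E(Y_x-z)_+$ are convex. On $[l,r]$, let $\Delta$ be the chord of $f$ minus $f$. It is a sum of one tent per entry, so it is concave, is at most $\sigma[l,r]$, and has integral $C[l,r]/2$.

Part (a) follows because $\widehat f$ lies below its own chord. The same computation for $\widehat f$ shows that clearing adds exactly $C[l,r]+(r-l)(h(l)+h(r))-2\int_l^rh$, which gives (b). In (c), $\widehat f$ is affine, so $h$ is concave and lies above the triangle through its maximum. For (d), adding a level at the maximum of $\Delta$ reduces its integral by $(r-l)\max\Delta/2\ge\frac12\int\Delta$. Do this between every two consecutive levels. $\square$

## 4 The FLETCH Algorithm

The building block is a *frame*. It quantizes the entries of an interval with $O(\alpha)$ levels and error $O(\lambda)$, for a threshold $\lambda$, until it finds a point at which a level is provably needed. For use in Section 5, we allow $\lambda$ to increase over time. We write $\lambda_F$ for its value when frame $F$ is created.

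### 4.1 A tree of scales

For a node $v$ of an ordered tree, let $g(v)$ be its smallest leaf and $\deg v$ its number of children.

**Lemma 4.1.** There is an ordered tree with leaves $1,2,\dots,\infty$ in which every root-to-leaf path has at most $2\alpha$ internal nodes, and these satisfy $\sum_v\min\{\deg v,d\}\,2^{-g(v)}\le4$.

*Proof.* A *block of rank $i$* is an integer interval $[g,A_i(g))$. A block of rank $0$ is a leaf. For $i\ge1$, it splits into $g+1$ consecutive blocks of rank $i-1$, which are its children.

Let $k=\alpha$. The root is $[1,\infty]$. For $g<k$, the node $[g,\infty]$ has children $\{g\}$ and $[g+1,\infty]$. The node $[k,\infty]$ has two children: the rank-$k$ block starting at $k$, and a node whose children are all leaves from $A_k(k)$ on.

The first $k$ nodes contribute less than $2$. The blocks on a path contribute at most $k(k+1)2^{-k}\le3/2$. The node of infinite degree contributes at most $d2^{-d}\le1/2$. $\square$

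### 4.2 Frames

A frame on an interval of length $\beta$ has two symmetric *sides*, one per half. Within a side, we identify a point with its distance $x\in(0,\beta/2]$ from that end of the frame. Let $r_j=\beta2^{-j}$. The *depth* of $x$ is the $j$ with $x\in(r_{j+1},r_j]$.

Each side has a *frontier* $\varphi$, initially $\infty$, and an *inner end* $u$, initially $0$. The interval between the two inner ends is the frame's *cell*. A frame handles only entries and particles strictly inside its cell.

A side keeps its entries in *groups* of three kinds. Each group has a largest level, called its *top*.

- The **bucket** of a tree node $v$ has top $r_{g(v)}$. It moves each new entry to $u$ or to the top. The node also has a *counter*, which records the sum and the largest depth of the entries added since its last reset.
- The **core** of depth $j$ has levels $r_{j+1}$, $c$, $r_j$. Its entries form consecutive epochs of sizes $1,2,4,\dots$. The first entry is the initial *center* $c$, and later entries are moved to their neighbors among the three levels. When an epoch ends, its mean becomes the center, and the particles at the old center are moved in the same way. The *drift* $\mu$ is the sum of the distances from each entry to the center at its arrival.
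- The **collector** has top $q$, initially $0$. It moves each new entry to $\{u,q\}$.

The levels of a side are $u$, $q$, and the levels of its nonempty buckets and cores.

> **Algorithm 1: One side of a frame**
>
> **Insert**$(x)$, where $x$ has depth $j$:
> 1. If $j<\varphi$ and $x<4\lambda/\beta$, add $x$ to the bucket and counter of the lowest common ancestor of $j$ and $\varphi$. If the counter's sum is now at least $4\lambda/\beta$, call Advance with the counter's largest depth. In either case, return.
> 2. If $j<\varphi$, call Advance$(j)$ and continue.
> 3. If $j\le\varphi+1$, add $x$ to core $j$, provided its drift stays below $6\lambda/r_{j+1}$. Failing that, call Cut$(p,r_\varphi)$, where $p$ is the mean of $x$ and the core's entries.
> 4. If $j\ge\varphi+2$, add $x$ to the collector, provided $\sum_y y(q-y)$ over its entries stays below $\lambda$. Failing that, call Cut$(q,q)$.
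>
> **Advance**$(j)$:
> 1. Set $\varphi=j$. Reset the counter of each node whose child toward $\varphi$ has changed.
> 2. Go in increasing order over those $y\in(q,r_{\varphi+2}]$ that equal $r_{\varphi+2}$ or the top of a group. Let $W$ be the union of the collector and the groups with top $y$. If $\sum_{x\in W}x(y-x)<\lambda$, make $W$ the collector, move its particles in $(u,y)$ to $\{u,y\}$, and set $q=y$. Otherwise call Cut$(y,y)$.
>
> **Cut**$(p,\rho)$:
> 1. Declare $p$, $\rho$, and the side's levels in $(u,\rho)$ to be *boundaries*. Create a new frame on each part into which they divide the *region* $[u,\rho]$.
> 2. Retire all groups with top at most $\rho$, leaving their particles in place. Set $u=q=\rho$, with an empty collector.

An entry that causes a cut in step 3 or 4 is passed to the new frame containing it, or stored exactly if it lies on a boundary. A frame never cuts on its first entry, so this terminates. Between arrivals, $q=\max\{u,r_{\varphi+2}\}$, and all other groups have larger tops.

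**Lemma 4.2.**

(a) A side has $O(\alpha)$ groups, including at most two cores. Its buckets satisfy $\sum_v r_{g(v)}\sum_{x\in v}x\le64\lambda$. A core's leak is at most $3\mu$. The variance that a frame has added to the entries of its current groups is at most $202\lambda$.

(b) Every cut has $\rho\le4p$ and $p\le\beta/2$. The entries $W$ in the failed test satisfy $\sum_{x\in W}x(p-x)_+\ge\lambda$, so $C[0,p]\ge\lambda$. In addition, $C[p,\beta]\ge\lambda_F$.

*Proof.* (a) After Advance, only cores $\varphi$ and $\varphi+1$ can remain. A remaining bucket $v$ has $g(v)\le\varphi+1$ and is an ancestor of an earlier frontier. Since the frontier only decreases, $v$ is an ancestor of $\varphi$ or $\varphi+1$. Hence the buckets always lie on two root-to-leaf paths.

Between resets, a bucket receives entries of sum less than $8\lambda/\beta$, since a full counter moves the frontier to an earlier child. There are at most $\min\{\deg v,d\}$ nonempty periods between resets. Lemma 4.1 now gives the bound $2\cdot4\cdot8\lambda$.

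When an epoch of size $n$ ends, the core has fewer than $2n$ particles. Its center shifts by at most $1/n$ times the drift of that epoch. Weighting each move by its mass, the distances from the moved particles to the current center thus total at most $3\mu$. This bounds the leak, and bounds the variance by $3\mu r_{j+1}\le18\lambda$.

The frame's moves keep a particle between $0$ and the top $y$ of its group, so they add variance at most $x(y-x)$. A side therefore contributes at most $(64+36+1)\lambda$.

(b) First consider a cut with $p=\rho\le r_{\varphi+2}$. The first inequality on $W$ is the failed test. When $\varphi$ was set, the entries of depth at most $\varphi$ had sum at least $4\lambda_F/\beta$. Each of them has $x-p\ge x/2$ and $\beta-x\ge\beta/2$, so $C[p,\beta]\ge\lambda_F$.

Now consider a cut in step 3, where $p>r_{\varphi+2}=\rho/4$. Let $c_i$ be the mean of epoch $i$ and $n_i$ its size. Counting the new entry in the drift,
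$$\mu\le\sum_{x\in W}|x-p|+\sum_i2n_i|c_i-p|\le3\sum_{x\in W}|x-p|.$$
As $p$ is the mean of $W$, we get $\sum_W(p-x)_+=\sum_W(x-p)_+\ge\lambda/r_{j+1}$. Both $x$ and $\beta-x$ are at least $r_{j+1}$ on $W$, which gives both inequalities. $\square$

### 4.3 Meeting a known target

FLETCH fixes $\lambda$ and starts with one frame on $I$. When a frame on $[a,b]$ first calls Cut$(p,\rho)$, FLETCH stops the frame instead and keeps all of its levels permanently. It continues with new frames on $[a,p]$ and $[p,b]$.

**Theorem 4.3.** Given $s$ and a positive $D\ge\mathrm{opt}_s$, FLETCH has error at most $D$ and uses $O(s\,\alpha(d))$ levels and words of state.

*Proof.* Let $s'=2^{10}s$ and $\lambda=D/(2^{10}s')$. By Lemma 3.2(d), $\mathrm{opt}_{s'}\le s'\lambda$.

The frames form a binary tree. By Lemma 4.2(b), every frame other than the root has $C\ge\lambda$. At most $s'$ leaves contain a level of the optimal $s'$-level codebook in their interior, and that codebook pays at least $\lambda$ on each other leaf. Hence there are at most $2s'$ leaves and $4s'$ frames. By Lemma 4.2(a), they use $O(s\alpha)$ levels and add variance at most $808s'\lambda\le D$.

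Each group is described by $O(1)$ numbers: its first two moments and size, its levels and their masses, and its counter or epoch statistics. $\square$

## 5 The Anytime FLETCH Algorithm

Without a target, $\lambda$ must grow, possibly an unbounded number of times. Old levels must then be removed, and we must show that those too expensive to remove do not accumulate. Two choices make this possible. A frame keeps running after a cut, and the boundaries created by one cut are only removed together.

The current boundaries partition $I$ into cells, each owned by one frame. The new boundaries created by a cut form a *batch*. A batch has at most six points and always contains $p$. We write $\lambda_B$ for the threshold when batch $B$ is created.

A *run* of a batch is a maximal sequence of consecutive boundaries that belong to it. The run's *span* is the interval between the boundaries just before and just after it. A batch is *removable* if clearing each of its spans adds variance at most $\lambda$. Let $M=c\,s\alpha$ for a sufficiently large constant $c$. A *phase* is a period in which $\lambda$ is constant.

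> **Algorithm 2: Anytime FLETCH**
> 1. Store entries exactly until $s+1$ distinct values have appeared. Set $\lambda=\mathrm{opt}_s/s$, create a frame on $I$, and process these entries as below.
> 2. An entry on a boundary is stored exactly. Any other entry goes to the frame of its cell. A frame is *idle* when created and at the start of each phase. An idle frame moves new entries to the ends of its cell, provided that the total variance of these moves in this phase stays below $\lambda$. Failing that, it becomes *active* and uses Insert until the phase ends.
> 3. After each entry, while there are more than $M$ batches, perform a *cleanup*:
>    - Choose a maximal set of removable batches, no two touching the same cell.
>    - Clear their spans, and delete these batches and the frames of the cells in their spans.
>    - Multiply $\lambda$ by $32$, and create a new frame on each span.

We first bound the leak at new frames and new boundaries. No move crosses a boundary, so the leak at a boundary is constant for as long as the boundary exists.

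**Lemma 5.1.**

(a) When a frame $F$ of length $\beta$ is created, $h\le408\lambda_F/\beta$ on $F$.

(b) On a batch $B$ created by Cut$(p,\rho)$, we have $h=O(\lambda_B/\rho)$.

*Proof.* On the current cell of $F$, we have $h=h^0+h^F$, where $h^0$ is the leak when $F$ was created and $h^F$ is the leak of the moves made by $F$. A particle on a boundary does not reenter the cell while $F$ exists. Thus $h^F$ is the leak of $F$'s own particles, stopped at boundaries, and Lemma 3.2 applies to it.

Retired groups contribute nothing on the current cell, and idle moves add variance at most $2\lambda$ over all phases. By Lemma 4.2(a),
$$2\int_{\text{cell}}h^F\le204\lambda.\tag{1}$$

We prove (a) by induction on the order of creation. A frame created by a cut of $F$ has length $\beta'\le\beta/2$ and no mass in its interior. On it, $h^0\le204\lambda/\beta'$ by induction. Also, $h^F\le204\lambda/\beta'$ by (1) and Lemma 3.2(c).

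A span consists of at most seven cells. On each, $2\int h\le(816+204)\lambda$, and clearing the span adds at most $\lambda$. The total is less than $408\cdot32\lambda$, so Lemma 3.2(c) gives the claim for the new threshold.

For (b), $h^0$ is $O(\lambda/\beta)$. So is the leak of idle moves, because a nonempty cell has length at least $\beta/4$. The other side contributes nothing. Neither does the collector, since all batch points are at least $q$. Every other group has top at least $\rho/2$, so by Lemma 4.2(a) the cores contribute $O(\lambda/\rho)$. A bucket entry $x$ contributes at most $\mathbb EY_x=x$, and these entries sum to at most $128\lambda/\rho$. $\square$

A cut may be caused by entries that lie far from it. The next lemma shows that this is rare.

**Lemma 5.2.** Fix a side and an open interval $J$. All but $O(\alpha)$ of the side's cuts whose batch $B$ lies in $J$ satisfy $C[J]\ge\lambda_B/2$ and $\sigma[J]\ge\lambda_B/(2\rho)$.

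*Proof.* In the side's coordinates, let $e=\max\{0,\inf J\}$. The values of $\rho$ at least double from one cut to the next. Hence $u\ge2e$ after the second cut whose batch lies in $J$.

At that moment there are $O(\alpha)$ groups. The entries of a group stay together, so they take part in at most one failed test. For every other later cut, all $x\in W$ exceed $2e$, and so $x-e\ge x/2$. Lemma 4.2(b) gives $C[e,p]\ge\lambda_B/2$. Since $(e,p)\subseteq J$ has length at most $\rho$, monotonicity gives both claims. $\square$

Suppose now that $\mathrm{opt}_s\le s\lambda$. Subdivide the intervals of an optimal codebook until each has $C\le\lambda/5$. By superadditivity, this takes at most $5s$ more points. After a small perturbation, we obtain a set $Z$ of at most $6s$ points that avoids all past and present boundaries, such that
$$C[J]<\lambda/4\quad\text{for every gap }J.\tag{2}$$
Here, the *gaps* are the intervals into which $Z$ divides $I$. The set $Z$ is used only in the analysis. Recall that a laminar family of nonempty subsets of $Z$ has at most $2|Z|$ distinct members.

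**Lemma 5.3.** As long as $\mathrm{opt}_s\le s\lambda$, the current phase has $O(s\alpha)$ cuts.

*Proof.* The regions of this phase's cuts are nested or have disjoint interiors. Call a region *marked* if it meets $Z$.

No three nested regions $R_1\supseteq R_2\supseteq R_3$ meet $Z$ in the same set. Indeed, the frame that cut $R_2$ lies in $R_1$ and was created in this phase. By Lemma 4.2(b) and (2), it contains points of $Z$ on both sides of its cut point, whereas $R_3$ lies on one side. Hence at most $4|Z|$ regions are marked.

A frame becomes active only if its cell has $C\ge\lambda$, in which case the cell meets $Z$. At most $|Z|$ such frames existed when the phase began, and the others were created in marked regions. So $O(s)$ frames become active.

Consider a side with $n$ marked regions. Its regions are contiguous, so its unmarked regions lie in at most $n+1$ gaps. By Lemma 5.2 and (2), each gap contains $O(\alpha)$ of them. Summing over the active sides proves the lemma. $\square$

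**Lemma 5.4.** If $\mathrm{opt}_s\le s\lambda$, then all but $O(s\alpha)$ batches are removable.

*Proof.* Let $\Lambda_J=\lambda/|J|$, so that $\sigma[J]\le\Lambda_J$ for every gap. For a large constant $c_1$, call a boundary $z$ *good* if some gap $J$ satisfies
$$\mathrm{dist}(z,J)\le5|J|\qquad\text{and}\qquad h(z)\le c_1\Lambda_J.$$
We first show that all but $O(s\alpha)$ current batches consist of good points. We consider two cases.

**Case 1: the convex hull of the batch meets $Z$.** The hull of a batch contains no point of an older current batch, so the hulls are laminar. Classify these batches by the set in which their hull meets $Z$. There are at most $2|Z|$ classes.

Fix a class $B_1,B_2,\dots$, ordered from oldest to youngest. Let $H$ be the hull of its subset of $Z$, and let $J^-$ and $J^+$ be the gaps adjacent to $H$. Outside $H$, the hull of $B_1$ lies in $J^-\cup J^+$. Let $F_i$, $p_i$, $\rho_i$ denote the frame and the parameters of the cut that created $B_i$.

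When $B_i$ was created, its hull was covered by new frames. Therefore $F_{i+1}$ is no older than $B_i$ and lies in its hull. In particular, $|F_{i+1}|\le\rho_i$ and $\lambda_{F_{i+1}}\ge\lambda_{B_i}$.

Only the last batch of the class can have a point in $H$. So if $B_i$ is not among the last two, then $p_{i+1}$ lies in some $J\in\{J^-,J^+\}$, together with one end of $F_{i+1}$. Lemma 4.2(b) yields
$$\lambda_{B_i}/\rho_i\le\sigma[J]\le\Lambda_J\qquad\text{and}\qquad|H|\le\rho_{i+1}\le4|J|.$$
By Lemma 5.1(b), $h=O(\Lambda_J)$ on $B_i$. It remains to check the distance.

- If $J$ is at least as long as the other gap, then $B_i$ lies within $|H|+|J|\le5|J|$ of $J$.
- If $J$ is the shorter gap and $p_j\in J$ for some $2\le j\le i$, then the hull of $B_i$ meets $J$ and has length at most $\rho_j\le4|J|$.

At most one index falls under neither item. Thus each class has at most three exceptional batches.

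**Case 2: the batch lies in a gap $J=(e,e')$.** Let $F$, of length $\beta$, be the frame that created it. Then
$$\lambda_F/\beta\le\Lambda_J.\tag{3}$$
This is immediate if $F\supseteq J$. Otherwise $J$ contains both $p$ and an end of $F$, and Lemma 4.2(b) gives $\lambda_F/\beta\le\sigma[J]$.

We claim that at most one frame satisfying (3) has $h^F(e)>408\Lambda_J$. A frame adds leak at $e$ only while its cell contains $e$. These periods are disjoint, and each starts when its frame is created. Once $h(e)>408\Lambda_J$, Lemma 5.1(a) shows that no new frame containing $e$ satisfies (3). This proves the claim, and the same holds for $e'$.

Hence, for all but two frames, Lemmas 5.1(a) and 3.2(a) give
$$h=h^0+h^F\le408\Lambda_J+409\Lambda_J$$
on every batch that they created in $J$. For the two remaining frames, Lemma 5.2 gives $\lambda_B/\rho\le2\Lambda_J$ for all but $O(\alpha)$ batches in $J$. Those batches are good by Lemma 5.1(b). Thus each gap has $O(\alpha)$ exceptional batches.

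**From good points to removable batches.** For each gap $J$, add to $Z$ a grid of spacing $|J|/(4c_1)$ that covers all points within distance $6|J|$ of $J$. This adds $O(s)$ points.

Consider a span $[z,z']$ that has good ends and contains no point of the enlarged set in its interior. Then $C[z,z']<\lambda/4$, and both $(z'-z)h(z)$ and $(z'-z)h(z')$ are at most $\lambda/4$. By Lemma 3.2(b), clearing the span adds variance at most $\lambda$. Each point of the enlarged set, and each boundary that is not good, affects $O(1)$ spans. $\square$

**Theorem 5.5.** Anytime FLETCH with parameter $s\ge2$ uses $O(s\alpha^2)$ levels and words of state, and has error $O(\alpha)\cdot\mathrm{opt}_s$ on every prefix. With parameter $O(s\alpha)$, it uses $O(s\alpha^3)$ levels and words, and has error at most $\mathrm{opt}_s$ on every prefix.

*Proof.* An entry causes $O(\alpha)$ cuts, so there are never more than $M+O(\alpha)$ batches. Hence there are $O(M)$ frames, each with $O(\alpha)$ levels and words. Removability can be tested from the masses of the levels.

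In each phase, there are $O(M)$ frames, cuts, and cleared spans. Charge the variance of a group when it retires, when its frame is deleted, or at the present time. By Lemma 4.2(a), each phase is charged $O(M)$ times its threshold, including idle moves and clearing. The thresholds grow geometrically, so the error is $O(M\lambda)$.

It remains to bound $\lambda$. Suppose that a cleanup occurs at threshold $\lambda'$, and that $\mathrm{opt}_s\le s\lambda'$ still holds at the present time. A batch shares a cell with at most twelve others, so the cleanup deletes at least $1/13$ of the removable batches. By Lemmas 5.3 and 5.4, the number of batches in the next phase stays at most
$$\tfrac{12}{13}\big(M+O(\alpha)\big)+O(s\alpha).$$
The hidden constants do not depend on $c$, so this is at most $M$ when $c$ is large. Thus no further cleanup has occurred.

Consequently, if there have been at least two cleanups, then $\mathrm{opt}_s>s\lambda/32^2$. Otherwise $\lambda\le32\,\mathrm{opt}_s/s$ by the initialization. In both cases the error is $O(\alpha)\cdot\mathrm{opt}_s$.

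For the second claim, use the parameter $2^is$ with a sufficiently large $2^i=O(\alpha)$, and apply Lemma 3.2(d). $\square$

## 6 A Matching Lower Bound

We now show that no constant number of extra bits suffices. The hard input proceeds in stages. Each stage forces a large leak at a new scale, and the scheme must keep a level at that scale to contain it. Offline, one additional level serves all the stages.

**Theorem 6.1.** Let $s\ge3$ and $K\ge1$, and suppose that $\alpha(d/s)>\log_2K+7$ and $m<s(\alpha(d/s)-8)/64$. Then there are a number $D>0$ and a distribution on inputs of length $d$, all with $\mathrm{opt}_s\le D$, on which every in-place scheme with $m$ levels has expected error greater than $KD$.

*Proof.* By conditioning on the scheme's randomness, we may assume that its codebooks are deterministic. Set
$$G=\lfloor(s-1)/2\rfloor,\qquad n=\lfloor8m/G\rfloor+2,\qquad D=Gn,\qquad w_0=\max\{n,\lceil\log_2K\rceil+6\}.$$
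We construct a random sequence in $(0,1)$ with $n$ stages. Each of its entries $x$ is presented as the $G$ *translates* $x,x+1,\dots,x+G-1$.

**The tree of a stage.** A stage has an integer parameter $w\ge w_0$, which equals $w_0$ in the first stage. Let
$$T=4^w,\qquad\kappa=8T,\qquad R=T\kappa^{n-1},\qquad f_j=\kappa^{j-n}\quad(1\le j\le n).$$
In the stage's tree, each internal node has $n$ children, the $j$-th of weight $f_j$. A node is a leaf once the weights on its root path sum to at least $T$. This sum is then below $2T$, and the height is at most $R$.

We assign integers $a_v<b_v$ to the nodes, and simultaneously define functions $S_i$, starting from $S_0(w)=w$. Suppose that $i$ stages follow the current one. Traverse the tree depth-first, with a pointer that starts at $\log_2R$.

- On entering $v$, let $a_v$ be the pointer.
- If $v$ is a leaf, set the pointer to $S_i(a_v+2)$.
- On leaving $v$, add $2$ to the pointer and let $b_v$ be the result.

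The final value of the pointer is $S_{i+1}(w)$. Node $v$ has the *window* $(2^{-b_v},2^{-a_v})$ and the *value* $x_v=2^{1-b_v}$. The windows of siblings are disjoint and lie in the window of their parent.

**The input.** Start at the root. At an internal node, present $f/x_v$ copies of $x_v$ for each child $v$, where $f$ is the weight of $v$. This number is an integer, since both $f$ and $x_v\le f$ are powers of two. We call this a *round*. Then move to the $j$-th child with probability proportional to $1/f_j$. On reaching a leaf $v$, start the next stage with parameter $w'=a_v+2$.

**The offline error is small.** Let $w^*$ be the parameter produced by the last stage, and let $p=2^{-w^*}$. Use the levels $0,p,1$ and their translates, which number $2G+1\le s$.

An entry $x$ has variance at most $x$, and at most $px$ if $x<p$. In a round that selects child $j$, the entries of the earlier children sum to at most $2f_j/\kappa$. Over a stage, they contribute at most $4T/\kappa=1/2$.

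The values of child $j$ and of later children are below $p$, because $w^*\le b_v-2$ for every selected node $v$. These entries sum to at most $2R$ over the stage, and $p\le1/(4R)$. They too contribute at most $1/2$. Hence $\mathrm{opt}_s\le Gn=D$.

**The in-place error is large.** Take the particles to be the stored values. Suppose that, at the end of a round, the window $(x_v/2,y)$ of a child $v$ contains no level. Outside this window, $(z-y/2)_+\ge(z-x_v/2)/2$. Each copy of $x_v$ therefore has $\mathbb E(Y-y/2)_+\ge x_v/4$. If $v$ has weight $f$, its copies contribute at least $f/4$ to $h$ on $[x_v,y/2]$ from then on.

Fix a stage and condition on the past. For translate $\gamma$, let $L_\gamma$ be the total weight of the selected children whose window, in that translate, contained a level at the end of their round.

In each round, at most $m$ of the $Gn$ windows contain a level. The child is drawn after the codebook is chosen, and $f_j\Pr[j]$ does not depend on $j$. So the expected increase of $\sum_\gamma L_\gamma$ is at most $m/n$ times the expected selected weight. Summing over the rounds,
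$$\sum_\gamma\mathbb EL_\gamma\le2Tm/n\le TG/4.$$
By Markov's inequality, at least $G/2$ translates have $L_\gamma\le T/2$ in expectation.

Let $v$ be the leaf reached. In each such translate, the leak at $2^{-a_v-1}$ is at least $T/8$. This point lies in the *stage interval* $(2^{-w'},2^{-w})$, whose length is at least $2^{-w-1}$. If the final codebook has no level in this interval, Lemma 3.2(c) shows that the interval contributes at least $2^w/16\ge4K$ to the error $2\int h$.

The $Gn$ stage intervals are disjoint, and at most $m\le Gn/8$ of them contain a final level. The expected error is therefore at least
$$(Gn/2-Gn/8)\cdot4K>KD.$$

**The length.** We show by induction that $S_i(w)\le A_{2i+3}(w)$ for $w\ge w_0$. Let $k=2i+3$ and $t=6n^R$. As $n\le w$, we have $t\le2^{2^{4w^2}}\le A_3(w)$. The pointer starts below $t$. The tree has at most $2n^R$ nodes, and the updates at each node are dominated by three applications of $A_k$. Hence
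$$S_{i+1}(w)\le A_{k+1}(t)\le A_{k+1}(A_{k+1}(w))\le A_{k+2}(w).$$

Let $S=S_n(w_0)$. Every entry is at least $2^{-S}$, and the entries of a stage sum to at most $2R\le2^S$. The length is thus at most $Gn4^S\le s\,A_{2n+4}(w_0)$. Since $G\ge s/4$, the assumptions give $\max\{2n+4,w_0\}<\alpha(d/s)$, so the length is less than $d$. Pad the input with zeros. $\square$

## 7 Discussion

We showed that ASQ can match its offline optimum while storing the entries only in quantized form. The overhead is unbounded, but grows only with the inverse Ackermann function. For $3\le s\le\sqrt d$ we have $\alpha(d/s)\ge\alpha(d)-1$. In this range, Theorems 4.3 and 6.1 determine the number of levels for a known target up to a constant factor, and Theorems 5.5 and 6.1 do the same for the number of extra bits without one.

**Limitations.** Without a target, the number of levels lies between $\Omega(s\alpha)$ and $O(s\alpha^3)$, and we have not closed this gap. The results are theoretical: the constants are large, we report no experiments, and we do not bound the time spent rewriting stored indices. The lower bound concerns Definition 2.1. It does not cover schemes with several codebooks, with shared randomness at the decoder, or with codebooks that depend on the rounding outcomes.

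**Computing a codebook in one pass.** The algorithms never read the stored entries. Anytime FLETCH is therefore also a deterministic streaming algorithm for the usual ASQ problem. In one pass over an unsorted vector, with $O(s\,\alpha(d)^3)$ words of memory, it outputs $O(s\,\alpha(d)^3)$ levels. By the argument of Lemma 3.1, rounding the original entries directly to these levels has error at most $\mathrm{opt}_s$. In comparison, Approximate QUIVER [1, Lemma 6.1] uses only $2s-2$ levels, but has an additive error that grows with the range of the input.
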